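\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\be}{\mathbf{e}}

\title{A Condition-Number-Free Coupling Diagnostic\\ for Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a constant stepsize is a Markov chain, and stepsize schemes built on it need to know when the chain has become stationary. Li and Xie proposed monitoring the ratio by which two coupled runs have contracted. For $L$-smooth, $\mu$-strongly convex objectives, they bounded the relative squared Wasserstein distance to stationarity by this ratio to the power $\mu/(4L)$. We show, under the same assumptions, that a suitable initialization of the auxiliary runs raises the exponent to one and removes the condition number. The relative squared distance is at most $Cd^2$ times the largest of the resulting ratios, where $d$ is the dimension and $C$ is universal. For this statistic the exponent is optimal, and so is the factor $d^2$ up to $\log^2 d$. At the cost of logarithmic weights, a single randomly initialized auxiliary run suffices. We also give a finite-sample test that does not use $\mu$, and prove that its cost is optimal up to logarithms.
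\end{abstract}

\section{Introduction}

Stochastic gradient descent \citep{rm} minimizes a function $f:\R^d\to\R$ through the recursion
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\gamma\nabla f_k(\theta_k),
\end{equation}
in which $\nabla f_k$ is a random estimate of $\nabla f$. When the stepsize $\gamma$ is held fixed, the law of $\theta_k$ approaches a stationary distribution $\pi_\gamma$ \citep{ddb}. From then on, further steps do not improve the iterate and $\gamma$ should be lowered. The time at which this happens depends on the curvature of $f$, which is seldom known, so it has to be inferred from the run.

The earliest diagnostic for this purpose uses inner products of consecutive gradients \citep{pflug,ct}. \citet{pdf} showed that it can fail on quadratics, and suggested tracking the distance from the starting point. \citet{lx} introduced a coupling diagnostic. They run \eqref{eq:sgd} from two points with the same data and follow the difference $D_k=\theta_k^{(1)}-\theta_k^{(2)}$. Their main theorem states that, for $\theta_0^{(1)}=\theta_0$ and $\gamma\le\min\{1/(4L),2L/\mu\}$,
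\begin{equation}\label{eq:lx}
W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le
\left(\frac{\E\|D_k\|^2}{\E\|D_0\|^2}\right)^{\mu/(4L)}\E_{\theta\sim\pi_\gamma}\|\theta_0-\theta\|^2 .
\end{equation}
Here $P_\gamma^k$ is the $k$-step kernel and $W_2$ is the Wasserstein distance. To certify relative error $\epsilon$ from \eqref{eq:lx}, the ratio must fall below $\epsilon^{4L/\mu}$. This threshold is very small, and it involves the unknown $\mu$. Li and Xie leave open how to choose a threshold in a principled way.

Coupling diagnostics have a longer history in Markov chain Monte Carlo. The bounds of \citet{johnson} and \citet{srb} contain a norm of the density of the stationary law with respect to the initial law. For SGD this density is unknown and need not exist. The lagged couplings of \citet{bjv}, which build on \citet{gr}, bound the distance to stationarity by a sum over future times that ends when the chains meet exactly. Coupled SGD runs need never meet, and the usual bound on the rest of the sum requires the contraction rate.

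In this paper we obtain a finite-horizon bound that contains neither a contraction rate nor a density. First, we define a statistic $S_k$ as the largest coupling ratio over a lagged start, its reflection, and random perturbations at dyadic radii. Theorem~\ref{thm:main} shows that
\[
W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le Cd^2\,S_k\;\E_{\theta\sim\pi_\gamma}\|\theta_0-\theta\|^2
\]
for all $\gamma<2/L$. Hence $\epsilon/(Cd^2)$ is a valid threshold for every problem. Second, Theorem~\ref{thm:two} gives this bound, with logarithmic weights, for the original two-run ratio in \eqref{eq:lx} under one explicit random initialization. Third, Theorem~\ref{thm:alg} replaces expectations by finitely many runs. Finally, Theorems~\ref{thm:sharp} and~\ref{thm:oracle} give lower bounds that match the factor $d^2$ and the cost of the test up to logarithms.

Two ingredients of the proof are known. One is the lagged start mentioned above. The other comes from random search: with constant probability, a random step of the right length shortens the distance to a target by a fraction $\Omega(1/d)$, and a dyadic sweep finds that length \citep{gld}. We use this fact to certify a weak contraction of the chain, which then takes the place of the unknown rate in the lagged bound. Test points were used in a different way by \citet{lln} to locate fixed points of deterministic nonexpansive maps.

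\section{Preliminaries}

We adopt the four assumptions of \citet{lx}. Each inequality is required for all $\theta,\theta'\in\R^d$.

\begin{assumption}[Smoothness]\label{a1}
$\|\nabla f(\theta)-\nabla f(\theta')\|\le L\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Strong convexity]
$\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2$, where $\mu>0$.
\end{assumption}

\begin{assumption}[Zero-mean noise]
The random fields $\nabla f_k$ are i.i.d., and $\E\nabla f_k(\theta)=\nabla f(\theta)$.
\end{assumption}

\begin{assumption}[Co-coercivity]\label{a4}
$\E\|\nabla f_k(\theta)-\nabla f_k(\theta')\|^2\le L\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle$. At the minimizer $\theta^\star$ of $f$, $\E\|\nabla f_k(\theta^\star)\|^2<\infty$.
\end{assumption}

\paragraph{Contraction under constant stepsize.}
Fix $\gamma\in(0,2/L)$ and $k\ge1$. Let $\Phi$ be the random map that performs $k$ steps of \eqref{eq:sgd}, and put
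\[
\Delta(x,y)=\big(\E\|\Phi x-\Phi y\|^2\big)^{1/2}.
\]
This is a deterministic function of $(x,y)$, and it satisfies the triangle inequality. Expanding the square in one step and using the assumptions gives
\begin{equation}\label{eq:contr}
\Delta(x,y)\le\rho^{k/2}\|x-y\|\le\|x-y\|,\qquad \rho:=1-\gamma\mu(2-\gamma L).
\end{equation}
Banach's fixed point theorem then yields the following known result.

\begin{proposition}[{\citealp[Proposition 2]{ddb}}]
Under Assumptions \ref{a1}--\ref{a4}, the chain has a unique stationary law $\pi_\gamma$ with finite second moment. Moreover,
\[
W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le\rho^kR^2,\qquad R^2:=\E_{\theta\sim\pi_\gamma}\|\theta_0-\theta\|^2 .
\]
\end{proposition}

Throughout, $\theta_0$ is deterministic and $u$ is uniform on the unit sphere, independent of the data. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

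\section{A Multiscale Coupling Statistic for Stationarity Diagnostic}

Let $(Y,Y')$ be a pair of starting points, independent of the data used to advance them. Its coupling ratio is
\[
Q(Y,Y')=\frac{\E\|D_k\|^2}{\E\|D_0\|^2}=\frac{\E\,\Delta(Y,Y')^2}{\E\|Y-Y'\|^2},\qquad \text{with } 0/0:=0 .
\]
In this section we choose starting points that make this ratio informative.

\subsection*{Quadratic Setting}

Some choice is necessary. Consider a noiseless quadratic with Hessian $\mathrm{diag}(\mu,L)$ and minimizer $0$. Take $\gamma<1/L$, $\theta_0=\be_1$ and $D_0=\be_2$. Then $W_2^2/R^2=(1-\gamma\mu)^{2k}$, while the ratio is $(1-\gamma L)^{2k}$. For arbitrary starts, therefore, the exponent in \eqref{eq:lx} cannot exceed $\log(1-\gamma\mu)/\log(1-\gamma L)\le\mu/L$.

For quadratics, a random direction removes the obstacle. The next statement is essentially Proposition 3 of \citet{lx} with an isotropic $D_0$.

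\begin{proposition}[Quadratic]\label{prop:quad}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and each $\nabla f_k$ is affine. For every $r>0$,
\[
W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le d\,Q(\theta_0,\theta_0+ru)\,R^2 .
\]
\end{proposition}

\begin{proof}
Here $\Delta(x,y)^2=(x-y)^\top\Sigma(x-y)$ for some $\Sigma\succeq0$, and the ratio equals $\mathrm{tr}(\Sigma)/d$. Coupling with a stationary run gives $W_2^2\le\E_{\pi_\gamma}\Delta(\theta_0,\theta)^2\le\mathrm{tr}(\Sigma)R^2$.
\end{proof}

This argument depends on linearity. For general convex $f$, perturbing $\theta_0$ alone requires a factor exponential in $d$, even if all radii are tried (Theorem~\ref{thm:sharp}(b)).

\subsection*{General Convex Setting}

Let $X\sim P_\gamma^k(\theta_0,\cdot)$ be the endpoint of a pilot run. Write
\[
a=\|X-\theta_0\|,\qquad \bar a^2=\E a^2,\qquad X^+=2X-\theta_0,\qquad \DD=\{2^j:j\in\mathbb Z\}.
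\]
We use the ratios
\begin{align*}
\Lambda^-&=Q(X,\theta_0), & A(r)&=Q(\theta_0,\theta_0+ru)\quad(r\in\DD),\\
\Lambda^+&=Q(X,X^+), & B(r)&=Q(X,X+rau)\quad(r\in\DD,\ r\le4),
\end{align*}
and define $S_k$ as the supremum of all of them. The pilot can be the first $k$ steps of the primary run. The auxiliary runs for $A$ then start at time $0$, and the others start at time $k$, so $S_k$ involves only the first $2k$ data points. Like the ratio in \eqref{eq:lx}, it is a population quantity.

\begin{theorem}[General Convex]\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $\gamma\in(0,2/L)$. For every $k\ge1$ we have $S_k\le\rho^k$ and
\begin{equation}\label{eq:main}
W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le(1080\,d)^2\,S_k\;\E_{\theta\sim\pi_\gamma}\|\theta_0-\theta\|^2 .
\end{equation}
If $S_k\le1/(576d)$, there is also a bound whose right side does not involve $\pi_\gamma$:
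\begin{equation}\label{eq:abs}
W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le(540\,d)^2\,S_k\;\E\|\theta_k-\theta_0\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The bound $S_k\le\rho^k$ follows from \eqref{eq:contr}. Set $\eta=1/(9d)$ and $\psi(x,r)=(\E_u\Delta(x,x+ru)^2)^{1/2}$. Lemma~\ref{lem:probe} in Appendix~\ref{app} shows that
\begin{equation}\label{eq:probe}
\Delta(x,z)\le(1-\eta)\|z-x\|+2\psi(x,r)\qquad\text{if }\ \sqrt\eta\,\|z-x\|\le r\le2\sqrt\eta\,\|z-x\| .
\end{equation}
For $t>0$, let $\hat r(t)$ be the least element of $\DD$ that is at least $\sqrt\eta\,t$. Thus $\hat r(t)<2\sqrt\eta\,t$. Call $t$ \emph{unresolved} if $t>0$ and $A(\hat r(t))>\eta/64$, and put
\[
T^2=\E_{\pi_\gamma}\big[\|\theta-\theta_0\|^2\,\mathbf 1\{\|\theta-\theta_0\|\text{ is unresolved}\}\big],\qquad
\omega^2=\E_{\pi_\gamma}\Delta(\theta_0,\theta)^2\le R^2 .
\]
Sums over $r$ below range over $\DD$.

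\begin{claim}\label{cl}
We have $\bar a\le 2R$ and
\[
W_2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le\omega\le
48\,d\,\bar a\bigg[\sqrt{\Lambda^-}+\sqrt{\Lambda^+}+2\Big(\sum_{r\le4}r^2B(r)\Big)^{1/2}\bigg]+\frac83\,T .
\]
\end{claim}

To prove the claim, draw $Z_0\sim\pi_\gamma$ independently of $\Phi$. Set
\[
X=\Phi\theta_0,\qquad Z=\Phi Z_0,\qquad \ell=\|Z-X\|,\qquad t=\|Z-\theta_0\|.
\]
Both $Z_0$ and $Z$ have law $\pi_\gamma$. Hence
\begin{equation}\label{eq:self}
\E\ell^2=\E\Delta(\theta_0,Z_0)^2=\omega^2=\E\Delta(\theta_0,Z)^2 .
\end{equation}
In particular $W_2\le\omega$, and $a\le\ell+t$ gives $\bar a\le\omega+R\le2R$.

Let $G^2=\sum_{r\le4}\psi(X,ra)^2$, so that $\E G^2=\bar a^2\sum_{r\le4}r^2B(r)$. We show that, pointwise,
\begin{equation}\label{eq:point}
\Delta(\theta_0,Z)\le\Big(1-\frac{3\eta}{16}\Big)\ell+\Delta(\theta_0,X)+\Delta(X,X^+)+2G+\frac\eta2\,t\,\mathbf 1\{t\text{ is unresolved}\}.
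\end{equation}
The following three cases cover all possibilities.

\emph{Case 1: $\sqrt\eta\,\ell\le4a$.} If $\ell=0$, then $Z=X$ and \eqref{eq:point} is clear. Otherwise $a>0$, and $r=\hat r(\ell/a)$ is at most $4$. Applying \eqref{eq:probe} at $X$ with radius $ra$ gives $\Delta(X,Z)\le(1-\eta)\ell+2G$. The triangle inequality through $X$ gives \eqref{eq:point}.

\emph{Case 2: $\sqrt\eta\,\ell>4a$ and $t^2\ge(1+\eta/2)\ell^2$.} The point $X$ is the midpoint of $\theta_0$ and $X^+$. By the parallelogram law,
\[
\|Z-X^+\|^2=2\ell^2+2a^2-t^2\le(1-3\eta/8)\ell^2 .
\]
Thus $\Delta(X^+,Z)\le(1-3\eta/16)\ell$. The triangle inequality through $X$ and $X^+$ gives \eqref{eq:point}.

\emph{Case 3: $t^2<(1+\eta/2)\ell^2$.} If $t>0$ is not unresolved, then \eqref{eq:probe} at $\theta_0$ gives
\[
\Delta(\theta_0,Z)\le(1-\eta)t+2\hat r(t)\sqrt{A(\hat r(t))}\le(1-\eta/2)t .
\]
Otherwise we use $\Delta(\theta_0,Z)\le t=(1-\eta/2)t+\eta t/2$. Since $t\le(1+\eta/4)\ell$, we have $(1-\eta/2)t\le(1-\eta/4)\ell$. Again \eqref{eq:point} follows.

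Now take $L^2$ norms in \eqref{eq:point} and use \eqref{eq:self}:
\[
\omega\le\Big(1-\frac{3\eta}{16}\Big)\omega+\bar a\sqrt{\Lambda^-}+\bar a\sqrt{\Lambda^+}+2\sqrt{\E G^2}+\frac\eta2T .
\]
As $\omega$ is finite and $16/(3\eta)=48d$, this proves the claim.

If $S_k\le\eta/64=1/(576d)$, then $T=0$. Since $\sum_{r\le4}r^2=64/3$, the claim gives
\[
\omega\le48\big(2+16/\sqrt3\big)\,d\,\bar a\sqrt{S_k}\le540\,d\,\bar a\sqrt{S_k}.
\]
This proves \eqref{eq:abs}, and \eqref{eq:main} follows from $\bar a\le2R$. If instead $S_k>1/(576d)$, then $W_2^2\le R^2\le576\,d\,S_kR^2$, so \eqref{eq:main} holds as well.
\end{proof}

By Theorem~\ref{thm:main}, the rule $S_k\le\epsilon/(1080d)^2$ certifies $W_2^2\le\epsilon R^2$ without any problem constant other than $d$. For $\gamma\le1/L$, the rule is met once
\[
k\ge\frac1{\gamma\mu}\log\frac{(1080d)^2}{\epsilon}.
\]
For comparison, take the quadratic above with $D_0=\be_1$. There \eqref{eq:lx} certifies the same accuracy only after order $\frac L\mu\cdot\frac1{\gamma\mu}\log\frac1\epsilon$ steps, even when $\mu$ is known. The factor $L/\mu$ has thus been replaced by a term of order $1+\log d$ added to $\log(1/\epsilon)$. The two bounds use different starts, so this is a comparison of certification times rather than of values at each $k$.

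The proofs of \eqref{eq:main} and \eqref{eq:abs} use only $\Delta(x,y)\le\|x-y\|$ and an invariant law with finite second moment. Whenever such a law exists, they therefore also cover $\mu=0$, projected SGD, and any stochastic approximation scheme with i.i.d.\ updates that are nonexpansive in mean square.

\paragraph{Two coupled runs.}
Randomization can replace the supremum. Fix $s>0$ with $s\ge\bar a$. Independently of everything else, let $\xi=2^j$ with probability
\[
\nu_j\propto\frac1{(1+j^2)(1+4^j)},\qquad j\in\mathbb Z .
\]
Take $\theta_0^{(1)}=\theta_0$, and choose $\theta_0^{(2)}$ uniformly from the four points
\[
X,\qquad X^+,\qquad X+\xi au,\qquad \theta_0+\xi su .
\]
Run both with the same fresh data. Let $\bar S_k=\E\|D_k\|^2/\E\|D_0\|^2$, which is exactly the ratio in \eqref{eq:lx} for this initialization.

\begin{theorem}[Two Runs]\label{thm:two}
In the setting of Theorem~\ref{thm:main}, $\bar S_k\le\rho^k$ and
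\[
W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le C\bar S_k\bigg\{d^2s^2\log^2\frac2{\bar S_k}
+d\,\E_{\pi_\gamma}\Big[\|\theta-\theta_0\|^2\log^2\Big(2+\frac{\|\theta-\theta_0\|}s\Big)\Big]\bigg\}.
\]
The right side is read as $0$ when $\bar S_k=0$.
\end{theorem}

The proof is in Appendix~\ref{app}. The expectation is finite if $\pi_\gamma$ has a moment of any order above two. Proposition~\ref{prop:tail} shows that the logarithm inside it cannot simply be deleted.

\paragraph{A finite-sample diagnostic.}
Finitely many runs cannot see very rare events, which may dominate $W_2$. We therefore certify closeness in probability. Call a time $k$ \emph{$(\epsilon,\delta)$-stationary} if $\theta_k$ can be coupled with $\theta\sim\pi_\gamma$ so that $\PP(\|\theta_k-\theta\|>\epsilon)\le\delta$.

Algorithm~\ref{alg} takes a bound $\bar R\ge R$, which affects its cost only logarithmically. With $\eta$ and $\hat r$ as in the proof above, its parameters are
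\begin{gather*}
M=\bar R\sqrt{2/\delta},\qquad H=\log(1+M/\epsilon),\qquad \beta=\frac{\eta\delta\epsilon}8,\qquad q=\frac{\eta\delta}{32H},\\
\mathcal R=\{0\}\cup\{\hat r(t):\epsilon\le t\le M\}.
\end{gather*}

\begin{algorithm}[ht]
\caption{Multiscale Coupling Diagnostic}\label{alg}
\textbf{Input}: $\theta_0$, stepsize $\gamma$, bound $\bar R$, accuracy $(\epsilon,\delta)$, error probability $\alpha$
\begin{algorithmic}[1]
\FOR{$k=2,4,8,\dots$}
\FOR{each of $n_k=\lceil q^{-1}\log(k/\alpha)\rceil$ independent trials}
\STATE Run $k$ steps from $\theta_0$ to obtain $X$, and draw $u$.
\STATE With common fresh data, run $k$ steps from $\theta_0$ and from each $X+ru$, $r\in\mathcal R$.
\STATE The trial passes if all these runs end within $\beta$ of the one started at $\theta_0$.
\ENDFOR
\STATE If all $n_k$ trials passed, return $k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite Sample]\label{thm:alg}
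Suppose that Assumptions \ref{a1}--\ref{a4} hold, $\gamma\le1/L$, $\epsilon>0$, $\bar R\ge\max\{R,\epsilon\}$ and $\delta,\alpha\in(0,1/2]$. Put $\iota=\log\frac{d\bar R}{\epsilon\delta\alpha\gamma\mu}$.
\begin{enumerate}
\item[(a)] The probability that Algorithm~\ref{alg} returns a time that is not $(\epsilon,\delta)$-stationary is at most $\alpha$.
\item[(b)] With probability at least $1-\alpha$, it returns some $k\le C\iota/(\gamma\mu)$ after at most $Cd\iota^4/(\delta\gamma\mu)$ gradient evaluations.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. The noise may be discrete or degenerate, and it needs no moment beyond the second.

\section{Sharpness Study}

We now examine how far these results can be improved. All proofs are in Appendix~\ref{app}.

\paragraph{The exponent and the dimension.}
For the noiseless objective $\|\theta\|^2/2$ with $\theta_0\neq0$, both $S_k$ and $W_2^2/R^2$ equal $(1-\gamma)^{2k}$. So the exponent one in \eqref{eq:main} cannot be raised. The next result shows that the step from $d$ in Proposition~\ref{prop:quad} to $d^2$ in Theorem~\ref{thm:main} is necessary up to logarithms, and that the pilot run cannot be dropped.

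\begin{theorem}\label{thm:sharp}
For every sufficiently large $d$ and each of the properties below, there are a noiseless problem on $\R^d$ satisfying Assumptions \ref{a1}--\ref{a4} with $L=\gamma=1$, a start $\theta_0$ and a time $k$ such that $W_2^2(P_\gamma^k(\theta_0,\cdot),\pi_\gamma)\ge R^2/10>0$ and the property holds:
\begin{enumerate}
\item[(a)] $S_k\le C(\log d)^2/d^2$;
\item[(b)] $\sup_{r>0}Q(\theta_0,\theta_0+ru)\le Ce^{-cd}$.
\end{enumerate}
\end{theorem}

\paragraph{Large radii.}
The radii in $A(r)$ cannot be cut off at a fixed multiple of $\bar a$, since the assumptions allow $\pi_\gamma$ to have heavy tails.

\begin{proposition}\label{prop:tail}
There is a sequence of problems satisfying Assumptions \ref{a1}--\ref{a4}, with $d=L=\gamma=k=1$, along which $\bar a\to1$, $R\to\infty$ and $W_2/R\to1$. Along the same sequence, the following all tend to zero: $\Lambda^\pm$, $\sup_rB(r)$, $\sup_{r\le r_0}A(r)$ for each fixed $r_0$, and $\bar S_k$ with $s=2$.
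\end{proposition}

\paragraph{The cost of certification.}
Consider any randomized procedure that evaluates the fields $\nabla f_i$ at adaptively chosen indices and points, and then returns a time. This includes diagnostics with any number of coupled runs. Call the procedure \emph{valid} if it returns a time that is not $(\epsilon,\delta)$-stationary with probability at most $1/4$, on every problem satisfying Assumptions \ref{a1}--\ref{a4} with $L=2$, $\theta_0=0$ and $R\le\bar R$.

\begin{theorem}\label{thm:oracle}
Let $\gamma\le1/2$, $\delta\le1/8$ and $\bar R\ge6\epsilon$. Suppose that $m:=d/\big(4\log\frac d{\gamma\delta}\big)\ge2$. Run a valid procedure on the noiseless objective $\|\theta\|^2/2$, for which $\mu=1$. The probability that it returns some $k\le m/(32\gamma)$ after at most $m/(320\gamma\delta)$ evaluations is at most $1/2$.
\end{theorem}

Thus, in high dimension, a valid procedure that certifies times as early as Algorithm~\ref{alg} does must pay order $d/(\delta\gamma\mu)$ evaluations on this problem, up to logarithms.

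\section{Conclusion and Future Work}

With suitable starting points, coupling ratios control the squared distance to stationarity linearly, and the constant depends only on the dimension. This gives a threshold that requires no knowledge of curvature, together with a finite-sample test of nearly optimal cost.

Our results are theoretical, and the numerical constants have not been optimized. It would be useful to learn how conservative the threshold is in practice, and when $d$ can be replaced by an effective dimension. Markovian data and updates that are locally expansive also remain open.

\appendix
\section{Proofs}\label{app}

We use the standard bound $\PP(\langle u,w\rangle\ge t)\le e^{-dt^2/2}$, valid for unit vectors $w$ and $t\ge0$ \citep[Lemma 2.2]{ball}.

\subsection{A Technical Lemma}

The first assertion below is a version for the sphere of the random search estimate in \citet{gld}.

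\begin{lemma}\label{lem:probe}
Let $\eta=1/(9d)$, $v\ne0$ and $\sqrt\eta\|v\|\le r\le2\sqrt\eta\|v\|$. Then
\[
\PP\big(\|v-ru\|\le(1-\eta)\|v\|\big)\ge1/4 .
\]
Consequently \eqref{eq:probe} holds.
\end{lemma}

\begin{proof}
By scaling and rotation, take $v=\be_1$. Write $r=h/\sqrt d$ with $h\in[1/3,2/3]$. If $u_1\ge1/(2\sqrt d)$, then
\[
\|v-ru\|^2\le1-h(1-h)/d\le1-2\eta\le(1-\eta)^2 .
\]
The event $u_1\ge1/(2\sqrt d)$ has probability $1/2$ for $d=1$, and at least $1/3$ for $d=2$. For $d\ge3$, log-convexity of $\Gamma$ bounds the density of $u_1$ by
\[
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac d{2\pi}} .
\]
The probability is then at least $1/2-1/(2\sqrt{2\pi})>1/4$.

Inequality \eqref{eq:probe} is trivial if $z=x$. Otherwise take $v=z-x$. With probability at least $1/4$,
\[
\Delta(x,x+ru)\ge\Delta(x,z)-\|v-ru\|\ge\Delta(x,z)-(1-\eta)\|v\| .
\]
Hence $\psi(x,r)\ge\frac12\big(\Delta(x,z)-(1-\eta)\|v\|\big)_+$.
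\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

The bound $\bar S_k\le\rho^k$ follows from \eqref{eq:contr}. Rescale space so that $s=1$, and hence $\bar a\le1$. Since $\E\xi^2\le C$, we have $N:=\E\|D_k\|^2\le C\bar S_k$. By construction,
\[
4N=\E\Delta(\theta_0,X)^2+\E\Delta(\theta_0,X^+)^2+\sum_j\nu_j\,\E\Delta(\theta_0,X+2^jau)^2+\sum_j\nu_j4^jA(2^j).
\]
We bound each term of Claim~\ref{cl}. Fix an integer $J\ge2$, and note that $1/\nu_j\le CJ^2$ for $-J\le j\le2$. The triangle inequality through $\theta_0$ gives $\bar a^2(\Lambda^-+\Lambda^+)\le CN$. Using it again for $j\ge-J$, and \eqref{eq:contr} for $j<-J$, we obtain
\[
\bar a^2\sum_{r\le4}r^2B(r)=\sum_{j\le2}\E\Delta(X,X+2^jau)^2\le4^{-J}+CJ^2N .
\]

Next let $t$ be unresolved, with $\hat r(t)=2^j$. Then $t^2\le9d\,4^j$. Also $1/(576d)<A(2^j)\le4N/(\nu_j4^j)$, so $t^2\le Cd^2N/\nu_j$. There are three ranges of $j$.
\begin{itemize}
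\item If $j<-J$, then $t^2\le9d\,4^{-J}$.
\item If $-J\le j\le2$, then $t^2\le Cd^2J^2N$.
\item If $j>2$, then $4^j\le t^2/d$ and $1/\nu_j\le Cj^24^j$. Hence $t^2\le CdN\,t^2\log^2(2+t)$.
\end{itemize}
Integrating against $\pi_\gamma$ bounds $T^2$. Claim~\ref{cl} now gives
\[
\omega^2\le Cd^2\big(4^{-J}+J^2N\big)+CdN\,\E_{\pi_\gamma}\big[\|\theta-\theta_0\|^2\log^2(2+\|\theta-\theta_0\|)\big].
\]
If $\bar S_k>0$, take $J=2+\lceil\log_4(1/\bar S_k)\rceil$. If $\bar S_k=0$, then $N=T=0$, and we let $J\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

Let $p_k$ be the probability that one trial of length $k$ fails.

\emph{(a)} We first show that $p_k\le q$ implies that $k$ is $(\epsilon,\delta)$-stationary. Take $X$, $Z$ and $\ell$ as in the proof of Claim~\ref{cl}, and let $\mathcal E=\{\epsilon\le\ell\le M\}$. Given $(X,Z)$, define a direction $u'$ and a point $Y$ as follows.
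\begin{itemize}
\item On $\mathcal E$, draw $u'$ uniformly from the unit vectors satisfying $\|Z-X-\hat r(\ell)u'\|\le(1-\eta)\ell$. Set $Y=X+\hat r(\ell)u'$.
\item Off $\mathcal E$, draw $u'$ uniformly from the sphere. Set $Y=X$.
\end{itemize}
Let $\Phi'$ be a copy of $\Phi$, independent of these variables. By Lemma~\ref{lem:probe}, the law of $(X,u',\Phi')$ has density at most $4$ with respect to the law of the corresponding triple in a trial. Since $Y=X+ru'$ for some $r\in\mathcal R$,
\[
\PP(\|\Phi'Y-\Phi'\theta_0\|>\beta)\le4p_k .
\]

The function $\phi(x)=\log(1+\min\{x,M\}/\epsilon)$ on $[0,\infty)$ is concave, nondecreasing and $1/\epsilon$-Lipschitz, with values in $[0,H]$. Because $Z\sim\pi_\gamma$ is independent of $\Phi'$, the pair $(\Phi'\theta_0,\Phi'Z)$ has the law of $(X,Z)$. Therefore
\begin{align*}
\E\phi(\ell)=\E\phi(\|\Phi'\theta_0-\Phi'Z\|)
&\le\E\phi(\|\Phi'Y-\Phi'Z\|)+\beta/\epsilon+4Hp_k\\
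&\le\E\phi(\|Y-Z\|)+\beta/\epsilon+4Hp_k .
\end{align*}
The last step uses Jensen's inequality given $(Y,Z)$, together with \eqref{eq:contr}.

Off $\mathcal E$ we have $\|Y-Z\|=\ell$. On $\mathcal E$ we have $\phi(\ell)-\phi(\|Y-Z\|)\ge\eta\ell/(\epsilon+\ell)\ge\eta/2$. If $p_k\le q$, it follows that
\[
\PP(\mathcal E)\le\frac2\eta\Big(\frac\beta\epsilon+4Hq\Big)=\frac\delta2 .
\]
Markov's inequality gives $\PP(\ell>M)\le R^2/M^2\le\delta/2$. Thus $\PP(\ell>\epsilon)\le\delta$, as required.

A stage with $p_k>q$ passes all its trials with probability at most $e^{-qn_k}\le\alpha/k$. Summing over $k=2,4,8,\dots$ proves (a).

\emph{(b)} We have $\rho\le e^{-\gamma\mu}$. For $r\in\mathcal R$ we also have $\E\|X+ru-\theta_0\|^2=\bar a^2+r^2\le4\bar R^2+M^2$. By \eqref{eq:contr} and Markov's inequality, stage $k$ contains a failed trial with probability at most
\[
n_kp_k\le\frac{2k}{q\alpha}\cdot|\mathcal R|\,\frac{4\bar R^2+M^2}{\beta^2}\,e^{-\gamma\mu k}\le e^{C\iota-\gamma\mu k/2}.
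\]
This is at most $\alpha$ for some power of two $k\le C\iota/(\gamma\mu)$. The stages up to that one use at most $2kn_k(|\mathcal R|+2)$ evaluations. Since $|\mathcal R|\le C\iota$ and $n_k\le Cd\iota^2/\delta$, this proves (b). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We build an objective that steers almost all perturbed runs to the neighborhood of a point far from the minimizer.

\emph{The objective.} Let $0<b\le1/64$, and write $x=(x_1,x_2,x')$ with $x'\in\R^{d-2}$. Let $I$ be the segment from $0$ to $\be_1$. For $\mu\in(0,1)$, define
\begin{gather*}
K=\{x:|x_2|\le1-x_1,\ \|x'\|\le b(1-x_1)\},\\
f(x)=\frac{1-\mu}4\big[\mathrm{dist}(x,K)^2+\mathrm{dist}(x,I)^2\big]+\frac\mu2\|x-\be_1\|^2 .
\end{gather*}
The function $f$ is $1$-smooth and $\mu$-strongly convex, with minimizer $\be_1$. Write $\Pi$ for Euclidean projection. A gradient step with $\gamma=1$ is the map $U_\mu=(1-\mu)U+\mu\be_1$, where $U=(\Pi_K+\Pi_I)/2$. Take $\theta_0=3\be_2$, so that $R^2=10$.

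We have $(\Pi_Kx)_1=1-h$, where $h\ge0$ minimizes
\[
(h-1+x_1)^2+(|x_2|-h)_+^2+(\|x'\|-bh)_+^2 .
\]
At the minimizer the derivative is nonnegative, so $h\ge1-x_1+(|x_2|-h)_++b(\|x'\|-bh)_+$. Hence
\begin{equation}\label{eq:proj}
2(Ux)_1\le(x_1)_++\min\Big\{x_1,\ \frac{1+x_1-|x_2|}2,\ \frac{b^2+x_1-b\|x'\|}{1+b^2}\Big\}.
\end{equation}

\emph{Captured points.} On the half-space $\mathcal H=\{x_1\le0\}$ we have $\Pi_I=0$. So $U_\mu$ is $1/2$-Lipschitz on $\mathcal H$, and there $(U_\mu x)_1\le(1-\mu)x_1/2+\mu$. Call $x$ \emph{captured} if $(Ux)_1\le-b^2/4$. Given $b$ and $k$, choose $\mu$ small enough that iterates $1,\dots,k$ of every captured point lie in $\mathcal H$. Any two captured points then satisfy
\begin{equation}\label{eq:capt}
\Delta(x,y)\le2^{1-k}\|x-y\| .
\end{equation}

Direct computation gives $\Pi_K\theta_0=(-1,2,0)$ and $U^k\theta_0=2^{-k}(-1,2,0)$. After decreasing $\mu$ if necessary, $X=U_\mu^k\theta_0$ satisfies $X_1\le-\frac34\,2^{-k}$. Also $X'=0$. In particular, $W_2^2=\|X-\be_1\|^2\ge1=R^2/10$.

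\emph{Most perturbations are captured.} Outside an event of probability at most $4e^{-db^2/128}$, we have $|u_1|,|u_2|\le b/8$, and hence $\|u'\|\ge1/2$. Fix such a $u$, and let $x=y+ru$ with $y\in\{\theta_0,X\}$ and $r\ge0$. Then $x_1\le y_1+br/8\le br/8$ and $\|x'\|\ge r/2$. We apply \eqref{eq:proj}.
\begin{itemize}
\item If $r\ge16b$, the third entry of the minimum gives $2(Ux)_1\le br/8-5br/32\le-b^2/2$.
\item If $r<16b$ and $y=\theta_0$, the second entry gives $2(Ux)_1\le-1+2r\le-1/2$.
\item If $r<16b$, $y=X$ and $2^{-k}\ge4b^2$, then $x_1\le-b^2$. The first entry gives $2(Ux)_1\le-b^2$.
\end{itemize}
In each case $x$ is captured. Taking $r=0$ covers the centers themselves. If $2^{-k}\ge4b^2$, then $X^+$ is captured too, because $X_1^+=2X_1\le-6b^2$.

Use \eqref{eq:capt} for these directions and \eqref{eq:contr} for the others. For every $k$, with $\mu$ chosen as above,
\[
\sup_{r>0}Q(\theta_0,\theta_0+ru)\le4^{1-k}+4e^{-db^2/128}.
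\]
The same bound holds for $S_k$ when $2^{-k}\ge4b^2$. For (a), take $b=16\sqrt{(\log d)/d}$ and choose $k$ with $4b^2\le2^{-k}<8b^2$. For (b), take $b=1/64$ and $k=d$. \qed

\subsection{Proof of Proposition \ref{prop:tail}}

Let $b\ge8$ be an even integer tending to infinity. Set $\mu=b^{-3}$, $\theta_0=1$ and
\[
f'(x)=(1-\mu)\max\{-b,\min\{x,b\}\}+\mu x .
\]
The noise is additive. It equals $\pm b^4$ with probability $b^{-9}/2$ each, and $0$ otherwise. A step with zero noise maps $[-b,b]$ to $0$. In general, such a step lowers $|x|$ by an amount between $0$ and $b+\mu|x|$.

When $X=0$ we have $a=1$, while $\E[a^2\mathbf 1\{X\ne0\}]=O(1/b)$. Hence $\bar a\to1$. Moreover $\Delta$ vanishes on $[-b,b]^2$. Together with \eqref{eq:contr} and $\E\xi^2<\infty$, this shows that all the listed ratios tend to zero.

We claim that $\E_{\pi_\gamma}\theta^2\ge b^2/96$. We may assume $\E_{\pi_\gamma}\theta^2\le b^2$. A stationary run then starts in $[-2b,2b]$ with probability at least $3/4$. Independently, with probability at least $b^{-6}/8$, exactly one of its first $b^3/4$ noise terms is nonzero. On both events, its magnitude after these steps is at least
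\[
b^4-2b-\frac{b^3}4\big(2b+2b^{-2}\big)\ge\frac{b^4}3 .
\]
By stationarity, $\E_{\pi_\gamma}\theta^2\ge\frac34\cdot\frac{b^{-6}}8\cdot\frac{b^8}9=b^2/96$. Thus $R\to\infty$. The triangle inequality gives $|W_2-R|\le\bar a$, so $W_2/R\to1$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

We hide a slow direction in a narrow random cone, in the spirit of the diameter lower bound of \citet{brieden}. Rare noise then drives the chain along that direction.

\emph{The objective.} Define $\chi(t)=1$ on $[0,1/2]$, $\chi(t)=1+(t-1/2)^2/2$ on $[1/2,3/2]$, and $\chi(t)=t$ on $[3/2,\infty)$. For a unit vector $w$, put
\[
g_w(y)=\frac{\|y\|^2}4\Big[1+\chi\Big(\frac{m\langle y,w\rangle^2}{\|y\|^2}\Big)\Big],\qquad g_w(0)=0 .
\]
The convex function $\chi$ is the supremum of its tangent lines, whose slopes and intercepts are nonnegative. So $g_w(y)-\|y\|^2/4$ is a supremum of convex quadratics, and $g_w$ is $1/2$-strongly convex. Its gradient is locally Lipschitz away from $0$ and homogeneous of degree one, hence globally Lipschitz.

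The convex conjugate $f_w=g_w^*$ is therefore $2$-smooth and strongly convex, and $\nabla f_w=(\nabla g_w)^{-1}$. Since $m\ge2$, we obtain
\begin{equation}\label{eq:hidden}
\nabla f_w(x)=x\quad\text{if }\langle x,w\rangle^2\le\frac{\|x\|^2}{2m},\qquad\qquad \nabla f_w(tw)=\frac{2t}{1+m}\,w .
\end{equation}
Set $\lambda=2\gamma/(1+m)$ and $p=16\delta\lambda\le32\gamma\delta/m$. Add the noise $\zeta_iw$ to the gradient, where $\zeta_i=\pm4\epsilon$ with probability $p/2$ each and $\zeta_i=0$ otherwise. Assumptions \ref{a1}--\ref{a4} hold with $L=2$.

\emph{Early times are not stationary.} By \eqref{eq:hidden}, $\pi_\gamma$ is the law of $w\sum_{j\ge0}(1-\lambda)^j\zeta_j$. Hence $R^2\le16\epsilon^2p/\lambda\le32\epsilon^2\le\bar R^2$.

The first $\lceil1/(2\lambda)\rceil$ coefficients of this series are at least $1/2$. With probability at least $1-e^{-8\delta}$, one of the corresponding $\zeta_j$ is nonzero. Condition on everything except the sign of the first such term. At least one of the two signs makes the sum at least $2\epsilon$ in absolute value. Thus
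\[
\pi_\gamma(\|\theta\|>\epsilon)\ge\tfrac12(1-e^{-8\delta})>2\delta .
\]
On the other hand, $\PP(\theta_k\ne0)\le kp\le\delta$ for $k\le m/(32\gamma)$. No such $k$ is $(\epsilon,\delta)$-stationary.

\emph{The two problems look alike.} Let $n=m/(320\gamma\delta)$. Draw $w$ uniformly, and run the procedure with the same internal randomness on this problem and on the noiseless objective $\|\theta\|^2/2$. The queries in the noiseless run are independent of $w$ and of $(\zeta_i)$.

Consider the first $\lfloor n\rfloor$ of these queries. The probability that one of them violates the condition in \eqref{eq:hidden} is at most $2ne^{-d/(4m)}=m/(160d)\le0.01$. The probability that one of them uses an index with $\zeta_i\ne0$ is at most $np\le0.1$. Outside these events, the two runs receive identical answers to these queries.

Suppose the conclusion of the theorem were false. Then, for some $w$, the procedure would return a time that is not $(\epsilon,\delta)$-stationary with probability above $1/2-0.11>1/4$. This contradicts validity. \qed

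\end{document}
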